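# CORRECTING THE ROUTER AND EXPERTS OF A FROZEN MIXTURE-OF-EXPERTS: THE EXACT SAMPLE EXPONENT IN POLYNOMIAL TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A frozen mixture-of-experts (MoE) with $K$ experts can be recalibrated from about $K$ labels by fitting an offset and a gain for each expert. This leaves the router unchanged, although a change in the frequencies of the regimes makes the router wrong. Adding one router bias per expert costs almost nothing statistically, but makes the fit nonconvex. We determine its cost for polynomial-time learners. If each input activates at most $s$ experts and the deployment regression function is such a joint correction, then $K^{\max\{1,\lceil s/2\rceil/2\}}$ labels suffice, up to logarithmic and accuracy factors, for every teacher and every covariate distribution. Under the sparse learning-parity-with-noise assumption, no polynomial-time learner has a smaller sample exponent, even with white-box access. Joint correction therefore has nearly linear sample cost exactly up to top-4 routing. It costs $K^{3/2}$ samples for top-6 routing and $K^2$ for top-8. The exponent is about half of the $s/2$ given by general tensor methods.

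## 1 INTRODUCTION

A forward pass through an MoE exposes routing weights $\pi_k(x)$ and expert outputs $\mu_k(x)$. Anonymous (2027) uses them to correct a frozen teacher from few labels. Their method, ATF-kNN, replaces each $\mu_k$ by $a_k+b_k\mu_k$ and keeps the gate. The approximation bound in their Proposition 8 accordingly contains a gate-error term, which more labels do not reduce. They name joint fine-tuning and very large sparse MoEs as directions for further work.

Gate error arises under a very simple shift. If $\pi_k(x)$ is the posterior probability of regime $k$, and deployment multiplies the frequency of that regime by $w_k$, then the correct gate is proportional to $w_k\pi_k(x)$ (Saerens et al., 2002). Fitting $w$ together with the offsets and gains takes $3K$ parameters instead of $2K$, so exhaustive search still needs only about $K$ labels. Can an efficient algorithm do as well?

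We show that the answer depends on the number $s$ of active experts. A prediction depends on the parameters of $s$ experts, and general tensor methods learn such functions from $K^{s/2}$ labels. However, the *direction* of any prediction error is the sign of a sum with one term per active expert. That sign survives if we cut the sum in half and compress each half separately. A learner therefore only needs interactions among $\lceil s/2\rceil$ experts. We also construct mixtures in which all interactions among fewer experts are negligible.

Our contributions are:

1. We give a polynomial-time gray-box learner that uses $K^{\max\{1,\lceil s/2\rceil/2\}}$ labels, up to logarithmic and accuracy factors. It needs no conditioning, load-balance or identifiability assumption (Theorem 1).
2. We prove a matching lower bound for all polynomial-time learners, proper or improper, by reduction from sparse learning parity with noise (LPN). The hard instances are exactly well specified (Theorem 2).
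3. We show that the exponent rises to $\max\{1,s/2\}$ under arbitrary misspecification. Under a stronger form of the assumption, unlimited unlabeled data do not move the top-4 threshold (Propositions 4 and 5).

## 2 Related Work

**Learning and correcting routers.** Router calibration has been found empirically important after MoE compression (Hyeon & Do, 2026). Algorithmic guarantees for learning both gate and experts typically assume a specific input model or a good initialization (Makkuva et al., 2019; Fruytier et al., 2024; Liao & Kyrillidis, 2025; Candocia et al., 2026). General oracle inequalities are based on covering or discretizing the router class (He et al., 2026; Ghosh et al., 2026), which does not give an efficient algorithm. Clearing the denominator of a normalized mixture goes back to the specialists framework of Freund et al. (1997). Used alone, it costs a polynomial in the range of the weights (Remark 2).

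**Samples versus computation on sparse inputs.** The closest results concern agnostic learning of halfspaces. Two-sparse inputs need nearly linearly many samples (Hazan et al., 2012), whereas three-sparse inputs need more under a hardness assumption (Daniely et al., 2013). Our split extends the fact that a two-sparse halfspace depends only on the order of its weights. Barak & Moitra (2016) connect tensor prediction with refuting random constraints. Semirandom refutation extends the relevant bounds to arbitrary hypergraphs (Abascal et al., 2021; Guruswami et al., 2022; Hsieh et al., 2023), and Lemma 7 is a version of those results. Applied directly, these tools give exponent $\max\{1,s/2\}$, the best we know how to obtain from earlier work.

**Lower-bound techniques.** Forcing a polynomial to grow from one scale to the next follows Beigel (1994). Hiding a well-specified signal by matching moments is familiar from Massart-noise lower bounds (Diakonikolas & Kane, 2022). Adding sparse equations that share variables is also a known device; see Dao et al. (2023). Our construction keeps the number of active experts constant and reaches the exact order $\lceil s/2\rceil$.

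## 3 Methodology

### 3.1 Deployment Setting and Joint Correction

Let $(X,Y)\sim P$ with $|Y|\le1$. Write $m(x)=\mathbb E[Y\mid X=x]$ and $\mathcal R(p)=\mathbb E[(p(X)-m(X))^2]$. A *top-$s$ teacher* returns $\mu(x)\in[-1,1]^K$ and a probability vector $\pi(x)$ with at most $s$ nonzero entries. It predicts $\hat f=\sum_k\pi_k\mu_k$. Throughout, $s$ is fixed and constants may depend on it. By padding with inactive experts, we may assume $s\ge2$ and list the experts used at $x$ as $k_1(x),\dots,k_s(x)$.

A *joint correction* has parameters $\theta_k=(w_k,a_k,b_k)\in[1,R]\times[-2,2]^2$ and predicts

$$m_\theta(x)=\frac{\sum_k w_k\pi_k(x)\{a_k+b_k\mu_k(x)\}}{W(x)},\qquad W(x)=\sum_kw_k\pi_k(x).\tag{1}$$

Thus $\log w_k$ is added to the logit of expert $k$ whenever it is active. The case $w\equiv1$ is the form fitted by ATF-kNN. Put

$$\mathcal A=\inf_\theta\mathcal R(m_\theta),\qquad \ell_R=\log(11R),\qquad d=\max\{2,\lceil s/2\rceil\}.$$

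The problem is *well specified* if $\mathcal A=0$. A learner may return any efficiently evaluable predictor.

### 3.2 The Split-Sum Method

Given a current predictor $p:\mathcal X\to[-1,1]$, define

$$u_t(x)=w_k\pi_k(x)\{a_k+b_k\mu_k(x)-p(x)\},\qquad k=k_t(x).$$

Then $\sum_tu_t=W(m_\theta-p)$. Split $[s]$ into $I_1=\{1,\dots,\lceil s/2\rceil\}$ and its complement $I_2$, and set

$$T_{\theta,p}=\operatorname{arsinh}\Big(\sum_{t\in I_1}u_t\Big)+\operatorname{arsinh}\Big(\sum_{t\in I_2}u_t\Big).\tag{2}$$

This function has the sign of $m_\theta-p$ and size $O(\log R)$. Each of its two terms involves at most $d$ experts.

To search over $\theta$, take a grid $\Gamma$ in $(\log w,a,b)$ with spacing a small constant times $\varepsilon/\ell_R$. Then $|\Gamma|=\operatorname{poly}(\ell_R/\varepsilon)$. For $\theta\in\Gamma^K$ and $\xi_{k,v}=\mathbf 1\{\theta_k=v\}$,

$$T_{\theta,p}(x)=\sum_{I\in\{I_1,I_2\}}\ \sum_{v\in\Gamma^I}F_{I,p}(x,v)\prod_{t\in I}\xi_{k_t(x),v_t}.\tag{3}$$

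Here $F_{I,p}(x,v)$ is the corresponding term of (2) at the parameters $v$. It is computable from the readouts and $p(x)$.

A *pseudo-expectation* $\tilde{\mathbb E}$ is a linear functional on polynomials in $\xi$ of degree at most $2d$, taken modulo $\xi_{k,v}^2=\xi_{k,v}$. It must satisfy $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}P^2\ge0$ whenever $\deg P\le d$. Let $\mathcal G_p$ consist of the functions obtained by applying a pseudo-expectation to the right side of (3).

This class contains $T_{\theta,p}$ for every $\theta\in\Gamma^K$, and linear optimization over it is a semidefinite program of polynomial size. A monomial $M$ of degree at most $d$ has $\tilde{\mathbb E}M\in[0,1]$, because $M$ and $1-M$ equal their own squares. Members of $\mathcal G_p$ are therefore bounded by $G=2\ell_R|\Gamma|^d$.

The method starts from $p=\hat f$ and repeats two steps, as in gradient boosting (Friedman, 2001).

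**Step 1: Find a direction.** On a fresh labeled batch, find $g\in\mathcal G_p$ that maximizes the empirical mean of $(Y-p(X))g(X)$ to within $\varepsilon/128$.

**Step 2: Stop or update.** If that mean is below $3\varepsilon/64$, return $p$. Otherwise replace $p$ by $p+\varepsilon g/(32G^2)$, clipped to $[-1,1]$.

Remark 1 (Richer corrections). The analysis uses only a finite list of candidate weights and outputs for each expert. It applies equally to any known Lipschitz parametrization $w_k(x;\theta_k)\in[1,R]$, $\nu_k(x;\theta_k)\in[-4,4]$ with boundedly many bounded parameters per expert.

## 4 Theoretical Analysis

**Theorem 1 (Efficient joint correction).** *Fix $s$ and let $0<\varepsilon\le1$. For every top-$s$ teacher and every $P$ with $\mathcal A\le(\varepsilon/300\ell_R)^2$, the split-sum method returns $\hat m$ with $\mathcal R(\hat m)\le\varepsilon$, with probability at least $9/10$. It runs in time $\operatorname{poly}(K,\ell_R,1/\varepsilon)$ and uses*

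$$K^{d/2}\cdot\operatorname{poly}(\log K,\ell_R,1/\varepsilon)$$

*labeled examples and no unlabeled ones.*

Theorem 1 is unconditional. The lower bounds use the sparse LPN assumption (Alekhnovich, 2003), in its version over finite fields (Applebaum et al., 2017; Dao et al., 2023).

Let $\sigma$ be uniform in $\mathbb F_q^N$. An *equation of sparsity $j$* consists of $j$ distinct random indices $i_t$, independent uniform nonzero coefficients $c_t$, and a right side $z$. In the *planted* case, $z=\sum_tc_t\sigma_{i_t}$ with probability $1/2$, and $z$ is uniform otherwise. In the *null* case, $z$ is always uniform.

**Assumption 1 (Sparse LPN).** For all constants $j\ge3$ and $\delta>0$, and all primes $q\le\operatorname{polylog}N$, no randomized polynomial-time algorithm distinguishes the two cases with constant advantage from $N^{j/2-\delta}$ independent equations of sparsity $j$.

**Theorem 2 (Matching lower bound).** *Suppose Assumption 1 holds. Fix $s\ge5$ and $\rho,\delta>0$, and let $R=K^\rho$. There is a constant $C$ such that no polynomial-time learner attains risk $(\log K)^{-C}$ with probability $2/3$ on all well-specified top-$s$ problems from*

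$$K^{\min\{\rho,\,d/2\}-\delta}$$

*examples, labeled and unlabeled together. This holds for one explicit teacher, whose gate is uniform on the active experts and whose outputs are zero.*

Since the teacher is explicit, access to its parameters gives no advantage. Router biases of size $(d/2)\log K$ already produce the full lower bound.

Define the *sample exponent* as the infimum of those $\beta$ for which $K^\beta\operatorname{poly}(\log K,\ell_R,1/\varepsilon)$ examples suffice to attain risk $\varepsilon$ with probability $2/3$.

**Corollary 3 (Exact exponent).** *For well-specified joint correction, the sample exponent is $1$ if computation is unlimited. Under Assumption 1, the exponent for polynomial-time learners is exactly*

$$\max\Big\{1,\ \tfrac12\lceil s/2\rceil\Big\}.$$

The next two results show the roles of well-specification and of unlabeled data.

**Proposition 4 (Arbitrary misspecification).** *Suppose the learner must attain $\mathcal R(\hat m)\le\mathcal A+\varepsilon$ for every $P$. Under Assumption 1, the polynomial-time sample exponent is $\max\{1,s/2\}$.*

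**Proposition 5 (Known covariate distribution).** *Let $s\ge5$. Suppose Assumption 1 with $j=d$ remains true when the algorithm also receives $N^{s/2-\delta}$ equations of sparsity $s$, from the same case and with the same secret. Then, for $R=K^{d/2}$, the conclusion of Theorem 2 holds for learners that receive $K^{s/4-\delta}$ labels and the entire covariate distribution as an explicit list.*

For even $s$ this again matches Theorem 1, and it is superlinear for every $s\ge5$.

Table 1: **Polynomial-time sample exponents** for joint correction. Optimality of the entries above $1$ uses Assumption 1.

| Active experts $s$ | 1, 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|
| Well specified | 1 | 1 | 1 | 3/2 | 3/2 | 2 | 2 |
| Arbitrary $P$ | 1 | 3/2 | 2 | 5/2 | 3 | 7/2 | 4 |

Remark 2 (Small gate shifts). One may replace (2) by $\sum_tu_t$, whose terms each involve one expert and are bounded by $5R$. The proof of Theorem 1 then gives $K\operatorname{poly}(R,\log K,1/\varepsilon)$ labels for every $s$. A polynomially large $R$ is thus necessary for a superlinear exponent.

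## 5 Discussion and Conclusion

Parameter counting suggests that router biases are as cheap to fit as expert offsets. For polynomial-time learners, the two have the same exponent through top-4 routing. Beyond that, under sparse LPN, every two additional active experts multiply the cost of joint correction by $\sqrt K$. This gives a computational reason to keep the gate fixed when labels are scarce. It applies to every efficient fine-tuning procedure as well.

The results concern worst-case exponents. The factors hidden in Theorem 1 are large, and we do not claim that the method is practical. The lower bound is conditional and is proved at inverse-polylogarithmic accuracy. Model (1) reweights the active experts without selecting new ones. The exact exponent remains open for $R=K^\rho$ with $0<\rho<d/2$ when $s\ge5$, and for odd $s\ge5$ with unlimited unlabeled data.

## APPENDIX

## A ADDITIONAL THEORY AND PROOFS

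Appendices A.1–A.3 prove Theorem 1, and Appendices A.4–A.6 prove Theorem 2. Appendix A.7 proves the remaining statements.

### A.1 The Split-Sum Inequality

**Lemma 6 (Direction of the error).** *Each term of (2) is bounded by $\ell_R$, and pointwise*

$$T_{\theta,p}\,(m_\theta-p)\ge\tfrac16(m_\theta-p)^2.$$

*Proof.* Let $U_1,U_2$ be the two partial sums. Since $|a_k+b_k\mu_k-p|\le5$, both are at most $5W$ in absolute value, and $1\le W\le R$. The first claim follows from $\operatorname{arsinh}(5R)\le\ell_R$. Since $\operatorname{arsinh}$ is odd, the mean value theorem gives some $|\zeta|\le5W$ with

$$T_{\theta,p}=\operatorname{arsinh}U_1-\operatorname{arsinh}(-U_2)=\frac{W(m_\theta-p)}{\sqrt{1+\zeta^2}}.$$

The denominator is at most $6W$. □

### A.2 Complexity of the Relaxation

We prove the form of semirandom refutation that we need, following Abascal et al. (2021) and Hsieh et al. (2023).

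**Lemma 7 (Rademacher bound).** *Let $M_1,\dots,M_n$ each be a product of $d$ of $N\ge2$ Boolean variables, with any repetitions allowed. Let $|f_i|\le1$, and let $\epsilon_i$ be independent random signs. If $n\ge\Delta^2N^{d/2}$ for an integer $\Delta\ge1$, then*

$$\mathbb E\sup_{\tilde{\mathbb E}}\Big|\frac1n\sum_i\epsilon_if_i\tilde{\mathbb E}M_i\Big|\le\frac{C\log n}{\sqrt\Delta}.$$

*Proof.* We begin with a matrix estimate. Let $Z$ be a sum of independent, centered $D\times D$ matrices with entries in $[-1,1]$. Suppose each summand is supported on a fixed set with at most one position in each row and column, and these sets have total size at most $E$. For monomials $P_a,P'_b$ of degree at most $d$, we claim that

$$\mathbb E\sup_{\tilde{\mathbb E}}\Big|\sum_{a,b}Z_{ab}\tilde{\mathbb E}[P_aP'_b]\Big|\le C\big(\sqrt{ED\log2D}+D\log2D\big).\tag{4}$$

Put $\omega=E/D+\log2D$. Give each row and column a weight equal to $\omega$ plus the number of support positions it contains, counted with multiplicity. Form $\bar Z$ by dividing each entry of $Z$ by the geometric mean of its row and column weights. Each normalized summand has norm at most $1/\omega$. Both matrix variances are diagonal, with entries at most $1/\omega$.

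For independent centered summands of norm at most $L$ and matrix variance $v$, the matrix Bernstein inequality bounds the expected norm of the sum by $\sqrt{2v\log2D}+\frac L3\log2D$ (Tropp, 2015, Theorem 6.1.1). Hence $\mathbb E\|\bar Z\|\le C\sqrt{\log(2D)/\omega}$. Under the positive semidefinite form $\tilde{\mathbb E}[PP']$, the monomials are vectors of norm at most one. The row weights and the column weights each sum to at most $2D\omega$. The supremum in (4) is therefore at most $2D\omega\|\bar Z\|$, which proves (4).

If $d$ is even, cut each $M_i$ in half. Apply (4) with one summand for each $i$, with $E=n$ and $D=N^{d/2}$.

If $d=2h+1$, write $M_i=P_i\xi_{l_i}P'_i$, where $P_i$ and $P'_i$ are ordered products of $h$ variables. Repeatedly remove blocks of $\Delta$ indices that share $(P_i,l_i)$ or share $(P'_i,l_i)$. For the removed terms, index rows by blocks and columns by the remaining factor. Then (4) applies with $D\le n/\Delta+N^h\le2n/\Delta$, and their contribution obeys the stated bound.

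For each $l$, the remaining pairs $(P_i,P'_i)$ with $l_i=l$ form a bipartite multigraph of degree below $\Delta$. It splits into $\Delta$ matchings. Subdividing these gives at most $2N\Delta$ matchings $\mathcal M$ in total, each of size at most $2n/(N\Delta)$. By Cauchy–Schwarz, the square of the unnormalized remaining sum is at most

$$2N\Delta\sum_{\mathcal M}\tilde{\mathbb E}\Big(\sum_{i\in\mathcal M}\epsilon_if_iP_iP'_i\Big)^2\le2N\Delta\Big(n+\sum_{\mathcal M}\sum_{i\ne j\in\mathcal M}\epsilon_i\epsilon_jf_if_j\tilde{\mathbb E}[P_iP_j\cdot P'_iP'_j]\Big).$$

Index rows by ordered pairs $(P_i,P_j)$ and columns by $(P'_i,P'_j)$. Each $\mathcal M$ gives one independent summand of the required kind, with $D=N^{2h}$ and $E\le2n^2/(N\Delta)$. By (4), the expected supremum of the display is at most

$$C\big(N\Delta n+n\sqrt\Delta\,N^{d/2}\log n+\Delta N^d\log n\big)\le Cn^2(\log n)/\Delta.$$

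Jensen's inequality completes the proof. □

### A.3 Convergence of the Method

*Proof of Theorem 1.* Changing every $\log w_k$, $a_k$ and $b_k$ by at most a small $\eta$ changes $m_\theta$ by $O(\eta)$ pointwise. So some $\theta\in\Gamma^K$ satisfies $\|m-m_\theta\|_{L^2}\le\varepsilon/(100\ell_R)$. If $\mathcal R(p)\ge\varepsilon$, then $\|m_\theta-p\|_{L^2}^2\ge\varepsilon/2$, and Lemma 6 gives

$$\mathbb E[(Y-p)T_{\theta,p}]\ge\frac\varepsilon{12}-2\ell_R\|m-m_\theta\|_{L^2}\ge\frac\varepsilon{16}.\tag{5}$$

Allow $J=\lceil4096G^2/\varepsilon^2\rceil+1$ rounds, each with $n=\lceil\Delta^2(K|\Gamma|)^{d/2}\rceil$ labels. Condition on the current $p$. Symmetrize, and apply Lemma 7 to each of the at most $2|\Gamma|^d$ terms of (3). Shorter monomials are padded by repeating a variable. This gives

$$\mathbb E\sup_{g\in\mathcal G_p}\big|(\mathbb E_n-\mathbb E)[(Y-p)g]\big|\le CG(\log n)/\sqrt\Delta,$$

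where $\mathbb E_n$ is the batch average. Some $\Delta=\operatorname{poly}(\log K,\ell_R,1/\varepsilon)$ makes the right side at most $\varepsilon/(1280J)$. By Markov's inequality and a union bound, with probability at least $9/10$ the supremum is at most $\varepsilon/128$ in every round. Work on this event.

If the method stops, every $g\in\mathcal G_p$ has $\mathbb E[(Y-p)g]<3\varepsilon/64+2\varepsilon/128=\varepsilon/16$. By (5), $\mathcal R(p)<\varepsilon$.

If it continues, the chosen $g$ has $\mathbb E[(m-p)g]\ge\varepsilon/32$. With $\eta=\varepsilon/(32G^2)$,

$$\mathcal R(p+\eta g)\le\mathcal R(p)-\eta\varepsilon/16+\eta^2G^2=\mathcal R(p)-\varepsilon^2/(1024G^2).$$

Clipping cannot increase the risk, and $\mathcal R(\hat f)\le4$. The method therefore stops within $J$ rounds. Its output is evaluated at a new point by replaying the stored updates. □

### A.4 A Mixture Without Low-Order Signal

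A function on $\mathcal U^s$ has *order below $d$* if it is a sum of functions that each depend on fewer than $d$ coordinates. Throughout this subsection, $s\ge2d-1$.

Let $\Lambda$ be a large integer. Put $\varrho=\Lambda/(2C_1)\ge2$, where the integer $C_1$ depends only on $s$ and is fixed in the next proof. Define

$$\mathcal U_j=\{0\}\cup\{z\Lambda^i:\ z\in\mathbb Z,\ |z|\le\Lambda,\ 0\le i<j\}\subseteq[-\Lambda^j,\Lambda^j].$$

The *level* of $u$ is the least $j$ with $u\in\mathcal U_j$, and its weight is $w(u)=(\varrho\Lambda)^j$. Fix $L\ge1$, and set $\mathcal U=\mathcal U_L$ and $\tau=\varrho^{-L}$. On $\mathcal U^s$, define

$$f(u)=\frac{u_1+\dots+u_s}{w(u_1)+\dots+w(u_s)}.$$

This is a mixture with weights $w(u_t)$ and outputs $u_t/w(u_t)\in[-1,1]$.

**Lemma 8 (Low-order functions cannot follow the sign).** *There is a constant $C_2=C_2(s,\Lambda)$ such that every $P$ of order below $d$ satisfies*

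$$\max_u|P(u)f(u)|\le C_2\{V(P)+\tau\|P\|_\infty\},\qquad V(P)=\max_u\,(-P(u)f(u))_+.$$

*Proof.* Let $B_j=\max_{\mathcal U_j^s}|P|$. Inclusion–exclusion around the zero tuple gives $P=\sum_{|I|<d}P_I(u_I)$, with $|P_I|\le2^sB_j$ on $\mathcal U_j^s$. Fix $j<L$ and $u\in\mathcal U_j^s$.

*Moving to the next scale.* For each $d$-subset $S\subseteq[s]$, draw an independent integer vector $g^S$ supported on $S$. Its first $d-1$ entries are independent and uniform on $\{1,\dots,\lambda\}$, and its last entry makes the total $s+1$. For a family $\mathcal S$ of $d$-subsets, define

$$u^{\mathcal S}_t=\begin{cases}\Lambda^j\sum_{S\in\mathcal S}g^S_t,&t\in\bigcup\mathcal S,\\u_t,&\text{otherwise.}\end{cases}$$

Since $s\ge2d-1$, every $I$ with $|I|<d$ is disjoint from some $S$. Inserting or removing that $S$ leaves $u^{\mathcal S}_I$ unchanged. Hence the alternating sum of $P_I(u^{\mathcal S}_I)$ over all $\mathcal S$ vanishes, and

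$$P(u)=-\sum_{\mathcal S\ne\emptyset}(-1)^{|\mathcal S|}\,\mathbb EP(u^{\mathcal S}).\tag{6}$$

*Crossing zero.* Let $\Delta=(2^s+1)(s+1)$ and fix $\mathcal S\ne\emptyset$. The coordinates of $u^{\mathcal S}$ sum to a number in $[\Lambda^j,(\Delta-1)\Lambda^j]$. Choose $S\in\mathcal S$, and form $v^{\mathcal S}$ by subtracting $\Delta\Lambda^j$ from the last coordinate in $S$. The coordinates of $v^{\mathcal S}$ sum to at most $-\Lambda^j$. Take $\lambda=\lfloor c\Lambda\rfloor$ for a small $c=c(s)$. Then both tuples lie in $\mathcal U_{j+1}^s$.

If $|I|<d$, then $I$ misses some $t\in S$. If $t$ is last in $S$, then $u^{\mathcal S}_I=v^{\mathcal S}_I$. Otherwise, $v^{\mathcal S}_I$ equals $u^{\mathcal S}_I$ recomputed after increasing the uniform variable $g^S_t$ by $\Delta$. In either case their laws are within $\Delta/\lambda$ in total variation. Summing over $I$,

$$|\mathbb EP(u^{\mathcal S})-\mathbb EP(v^{\mathcal S})|\le2\cdot4^sB_{j+1}\Delta/\lambda.$$

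On both tuples, $|f|\ge\varrho^{-j}/(s\varrho\Lambda)$, and $f$ is positive on the first and negative on the second. With $V_j=s\varrho\Lambda\,\varrho^jV(P)$, this gives $P(u^{\mathcal S})\ge-V_j$ and $P(v^{\mathcal S})\le V_j$. Consequently,

$$|\mathbb EP(u^{\mathcal S})|\le V_j+2\cdot4^sB_{j+1}\Delta/\lambda.$$

*Iterating.* Substituting into (6) yields $B_j\le C_1(V_j+B_{j+1}/\Lambda)$ for some $C_1=C_1(s)$. By the choice of $\varrho$, the numbers $\beta_j=\varrho^{-j}B_j$ satisfy

$$\beta_j\le C_1s\varrho\Lambda\,V(P)+\beta_{j+1}/2,\qquad\beta_L=\tau\|P\|_\infty.$$

So every $\beta_j$ is at most $2C_1s\varrho\Lambda\,V(P)+\tau\|P\|_\infty$. Finally, a tuple whose highest level is $j$ has $|f|\le s\varrho^{-j}$, and hence $|Pf|\le s\beta_j$. □

**Lemma 9 (Reweighting hides the mixture).** *Take $C_2$ to be a positive integer and put $H=C_2|\mathcal U|^s$. There are functions $Q\ge1$ and $r$ on $\mathcal U^s$ with*

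$$\sum_u(Q(u)-1)\le H,\qquad\|r\|_1\le H\tau,$$

*such that $h=Qf+r$ satisfies $\sum_uh(u)P(u)=0$ for every $P$ of order below $d$. Moreover, $\|h\|_1\le3H$, and these functions are computable in time $\operatorname{poly}(L)$.*

*Proof.* On functions of order below $d$, Lemma 8 bounds the linear functional $P\mapsto\sum_uP(u)f(u)$ by $H\{V(P)+\tau\|P\|_\infty\}$. This bound is the support function of the compact convex set

$$\{-Q'f-r:\ Q'\ge0,\ \|Q'\|_1\le H,\ \|r\|_1\le H\tau\}.$$

By Hahn–Banach, some member of this set represents the functional on that subspace. Take $Q=1+Q'$. The bound on $h$ follows from $|f|\le1$ and $\tau\le1$. The conditions form a rational linear program of size $\operatorname{poly}(L)$. □

### A.5 Equations of Larger Sparsity

Let $s\ge5$, so that $d\ge3$ and $2d-1\le s\le2d$. From the $N$ LPN variables, form $s+d$ disjoint pools of size $K_0=\lfloor N/(s+d)\rfloor$. The first $s$ pools are $V_1,\dots,V_s$, and the others are auxiliary. For $x=(i_1,\dots,i_s)\in V_1\times\dots\times V_s$, write $\sigma_x=(\sigma_{i_1},\dots,\sigma_{i_s})$.

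For $c\in\mathbb F_q^s$, a *$c$-sample* is a pair $(x,z)$ with $x$ uniform. In the planted case, $z=\langle c,\sigma_x\rangle$ with probability $1/4$, and $z$ is uniform otherwise. In the null case, $z$ is uniform.

**Lemma 10 (Changing the sparsity).** *Let $0<\delta\le1$ and let $3\le q\le\operatorname{polylog}N$ be prime. Given $N^{d/2-\delta/8}$ equations of sparsity $d$, a polynomial-time algorithm produces $\lfloor\frac12K_0^{d/2-3\delta/4}\rfloor$ independent $c$-samples for every $c$ with at least $d$ nonzero entries. In both cases, the joint error is $o(1)$ in total variation.*

*Proof.* An equation has prescribed pools and coefficients with probability $1/\operatorname{polylog}N$. There are only $\operatorname{polylog}N$ vectors $c$. Using disjoint batches, we can thus obtain for each $c$ two independent streams of equations with prescribed pools and coefficients. Each stream has Poisson length with mean $K_0^{d/2-\delta/4}$.

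Coordinates of $x$ outside the support of $c$ are filled in uniformly. Let the support have size $j$. If $j=d$, one stream suffices: replace each right side by a uniform one with probability $1/2$.

Otherwise write $2d-j=2i+e$ with $e\in\{0,1\}$. Prescribe the two streams to have:

- $i$ common auxiliary pools, with opposite coefficients;
- $e$ common pools $V_t$, with nonzero coefficients summing to $c_t$;
- $d-i-e$ further pools each, together covering the rest of the support, with the coefficients of $c$.

If two equations agree in their $i+e$ common indices, their sum has coefficient vector $c$. In the planted case its right side is correct with probability $1/4$ and uniform otherwise.

Sort the equations into $K_0^{i+e}$ buckets by these indices, noting that $i+e\le d/2$. In each bucket, the two counts $N_1,N_2$ are independent Poisson variables with mean $\lambda=K_0^{d/2-i-e-\delta/4}$. We select $N'$ disjoint pairs, where $N'$ is Poisson with mean $\lambda'=\lambda K_0^{-\delta/2}$.

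If $i+e<d/2$, then $\lambda\ge K_0^{1/4}$. Poisson tail bounds give $N'\le\min(N_1,N_2)$ in all buckets with probability $1-o(1)$.

If $i+e=d/2$, then $\lambda'=\lambda^3$. Choose a constant $t_0$ with $(\lambda')^{t_0}\le K_0^{-d}$. For $1\le t\le t_0$ and large $N$,

$$\mathbb P(N'\ge t)\le\lambda^{3t}\le\big(\lambda^t/(3\,t!)\big)^2\le\mathbb P(\min(N_1,N_2)\ge t).$$

Draw $N'$ by the quantile coupling with $\min(N_1,N_2)$. It exceeds this minimum only if $N'>t_0$, and with probability $1-o(1)$ this happens in no bucket.

The counts are independent across buckets, and independent of the other indices and of the noise. After shuffling, the sums therefore form a Poisson number of independent $c$-samples, with mean $K_0^{d/2-3\delta/4}$. □

### A.6 The Reduction

*Proof of Theorem 2.* We may assume $\delta<\min\{1,\rho\}$. Let $K=sK_0$, with one expert for each variable in $V_1\cup\dots\cup V_s$. At $x=(i_1,\dots,i_s)$, the teacher gives weight $1/s$ to each of these experts, and $\mu\equiv0$.

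*Parameters.* Let $L$ be maximal with $(\varrho\Lambda)^L\le R$. The ratio $\Lambda/\varrho$ does not depend on $\Lambda$. A sufficiently large constant $\Lambda$ therefore ensures

$$\tau^2=\varrho^{-2L}=O(K^{-\rho+\delta/2}).\tag{7}$$

Take $Q,r,h,H$ from Lemma 9 and a prime $q\in[6H,12H]$. Both $H$ and $q$ are $O(\log^sK)$.

Number the elements of $\mathcal U$ by $\iota(u)\in\{0,\dots,|\mathcal U|-1\}$. In slot $t$, encode $u$ by $\iota(u)|\mathcal U|^{t-1}\in\mathbb F_q$. For $u\in\mathcal U^s$, let $z(u)$ be the sum of its $s$ codes. These sums are distinct modulo $q$. Regard $h$ as a function on $\mathbb F_q^s$ that vanishes outside the encoded tuples, and put

$$\chi(z)=e^{2\pi\mathrm iz/q},\qquad\hat h(c)=\sum_{v\in\mathbb F_q^s}h(v)\chi(-\langle c,v\rangle).$$

Then $|\hat h|\le3H$. By Lemma 9, $\hat h(c)=0$ whenever $c$ has fewer than $d$ nonzero entries.

Define $\varphi:\mathbb F_q\to[0,1]$ by $\varphi(z(u))=(Q(u)-1)/H$, and by zero elsewhere. Its average satisfies $\bar\varphi\le1/q$. Define $\alpha\in(0,1)$ and $\kappa$ by

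$$3\kappa=\frac\alpha{1-\alpha}=\frac1{4H}-\frac{3\bar\varphi}4\in\Big[\frac1{8H},\frac1{4H}\Big].$$

*Generating an example.* Repeat the following until there is an output.

- With probability $\alpha$, draw $c$ uniformly from $\mathbb F_q^s$ and take a fresh $c$-sample $(x,z)$. Output $x$ with a label $Y\in\{-1,1\}$ of mean $\operatorname{Re}\{\hat h(c)\chi(z)\}/(3H)$. If $c$ has fewer than $d$ nonzero entries, no sample is needed: output a uniform $x$ and a fair label.
- Otherwise, take a fresh $(1,\dots,1)$-sample $(x,z)$. With probability $\varphi(z)$, output $x$ with a fair label.

The expected number of trials is $O(H)$. With probability $1-o(1)$, Lemma 10 thus supplies enough samples for $K^{d/2-\delta}\operatorname{polylog}K$ independent examples. In the null case, every label is a fair sign independent of its covariate.

*The planted distribution.* Condition on $\sigma$. The probability that one trial outputs $x$ is $K_0^{-s}$ times

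$$\alpha+(1-\alpha)\Big\{\tfrac14\varphi\Big(\sum_t\sigma_{i_t}\Big)+\tfrac34\bar\varphi\Big\}=\frac{1-\alpha}{4H}\Big\{1+H\varphi\Big(\sum_t\sigma_{i_t}\Big)\Big\}.\tag{8}$$

By Fourier inversion, the label in the first branch has conditional mean $h(\sigma_x)/(12H)$. The generated examples therefore have regression function

$$\tilde m(x)=\frac{\kappa\,h(\sigma_x)}{1+H\varphi(\sum_t\sigma_{i_t})}.$$

If $\sigma_x$ encodes a tuple $u$, the denominator is $Q(u)$, so $\tilde m(x)=\kappa f(u)+\kappa r(u)/Q(u)$. Otherwise $\tilde m(x)=0$.

*An exactly well-specified neighbor.* If $k\in V_t$ and $\sigma_k$ is the slot-$t$ code of some $u\in\mathcal U$, set $\theta_k=(w(u),\kappa u/w(u),0)$. For all other experts, set $\theta_k=(R,0,0)$.

When $\sigma_x$ encodes $u$, we have $m_\theta(x)=\kappa f(u)$, and so $|\tilde m(x)-m_\theta(x)|\le\kappa H\tau\le\tau$. In all other cases some active expert has weight $R$, and

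$$|m_\theta(x)|\le\kappa s\Lambda^L/R\le\kappa s\tau\le\tau.$$

Thus $\|\tilde m-m_\theta\|_\infty\le\tau$.

Let $P$ have the covariate law given by (8) and sign labels of mean $m_\theta$. It is well specified. Both regression functions lie in $[-1/2,1/2]$, so the KL divergence per example is $O(\tau^2)$. By (7), any $O(K^{\rho-\delta})$ generated examples are within $o(1)$ of a sample from $P$ in total variation.

*The signal is not negligible.* With probability $1-o(1)$, each field element occupies at least a $1/(2q)$ fraction of each pool. The factor in braces on the right of (8) lies in $[1,1+H]$. The covariates that encode $(1,\dots,1)$ therefore have probability at least $(2q)^{-s}/(1+H)$, and $m_\theta=\kappa/(\varrho\Lambda)$ on them. Hence

$$\mathbb E_Pm_\theta^2\ge\varepsilon_0:=\frac{\kappa^2}{(\varrho\Lambda)^2(2q)^s(1+H)}=(\log K)^{-O(1)}.$$

*The distinguisher.* Choose $C$ so that $(\log K)^{-C}\le\varepsilon_0/8$ for large $K$. Run the supposed learner on generated examples, and clip its output $\hat m$ to $[-1,1]$. In the planted case, with probability $2/3-o(1)$,

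$$\mathbb E_P[Y\hat m]\ge\|m_\theta\|_{L^2}\big(\|m_\theta\|_{L^2}-\|\hat m-m_\theta\|_{L^2}\big)\ge\varepsilon_0/2.$$

In the null case, $\mathbb E[Y\hat m]=0$. Estimate this correlation on $\lceil\varepsilon_0^{-3}\rceil$ fresh examples and compare it with $\varepsilon_0/4$. This distinguishes the two cases with advantage $2/3-o(1)$, contradicting Assumption 1. □

### A.7 Remaining Proofs

*Proof of Corollary 3.* Empirical risk minimization over $\Gamma^K$ needs $O(K\log|\Gamma|/\varepsilon^2)$ labels, by Hoeffding's inequality and a union bound. Conversely, take uniform top-1 routing with independent random offsets $\pm1$ and noiseless labels. After $K/2$ labels, at least half of the offsets are unseen. Any predictor then has risk at least $1/8$ with probability $1-o(1)$. So the exponent with unlimited computation is $1$. The polynomial-time claim follows from this bound, Theorem 1, and Theorem 2 with $\rho=d/2$. □

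*Proof of Proposition 4.* For the upper bound, expand $m_\theta$ itself as in (3), with the single index set $I=[s]$. Relax it with $\max\{2,s\}$ in place of $d$. The resulting convex class contains every grid correction and is bounded by $4|\Gamma|^s$. Least squares over it is a convex program. Lemma 7, symmetrization and the contraction inequality give excess risk $\varepsilon$ from $K^{\max\{1,s/2\}}\operatorname{poly}(\log K,\ell_R,1/\varepsilon)$ labels.

For the lower bound, the case $s\le2$ is covered above. For $s\ge3$, use Assumption 1 with $j=s$, $q=2$ and $N=K$. Turn each equation into an example with a uniform gate on its indices and label $Y=(-1)^z$. Set $\theta_k=(1,1/2,0)$ if $\sigma_k=0$, and $\theta_k=(R,0,0)$ otherwise, with $R=32s2^s$.

In the planted case, with high probability over $\sigma$, the inputs whose secret bits are all zero have mass $2^{-s}+o(1)$. On them $m=m_\theta=1/2$, and elsewhere $|m_\theta|\le s/R$. Hence $\mathbb E(Y-m_\theta)^2\le1-2^{-s}/8$ for large $K$. In the null case, every predictor has squared loss at least $1$. A learner with $\varepsilon=2^{-s}/16$, followed by clipping and a test on fresh examples, distinguishes the cases. □

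*Proof of Proposition 5.* Use the generator of Appendix A.6, and assume $\delta<1$. If no label is requested, its first branch needs no equation. Its second branch needs only equations of sparsity $s$, which we take from the additional supply. We can therefore generate a list of $n_0=\lfloor K^{s/2-\delta}\rfloor$ independent covariates, of which $n=\lfloor K^{s/4-\delta}\rfloor+\lceil\varepsilon_0^{-3}\rceil$ carry labels. Here we use $s/4\le d/2$.

Shuffle the list, and give the learner the uniform distribution on it as the covariate distribution. Since $n^2/n_0\to0$, $n$ independent draws from the list have distinct positions with probability $1-o(1)$. Together with (7), this shows that the labeled entries are within $o(1)$ in total variation of independent examples with that covariate distribution and regression function $m_\theta$.

With probability $1-o(1)$, the average of $m_\theta^2$ over the list is at least $\varepsilon_0/2$. Withhold $\lceil\varepsilon_0^{-3}\rceil$ of the labels for testing. A successful learner has correlation at least $\varepsilon_0/4$ with the label in the planted case, and zero in the null case. The test of Appendix A.6, with threshold $\varepsilon_0/8$, distinguishes them. □
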